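\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Imax}{I_{max}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\title{Learning the Immune-Defectives Graph:\\ A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Immune-Defectives Graph (IDG) model of group testing, $n$ items include $d$ defectives and $r$ inhibitors, and each inhibitor blocks some of the defectives. Ganesan, Jaggi, and Saligrama showed that the graph of these interactions can be learned with $O((r+d)^2\log n)$ non-adaptive tests or $O(rd\log n)$ tests in two stages, and that both numbers are optimal up to a logarithmic factor. We give a short, self-contained proof. The hard part of their result consists of three lower bounds for non-adaptive designs. We derive all three from one observation: in a suitable graph placed at random, a given inhibitor affects a given test with probability at most $1/\binom{r+d}{2}$. This needs no optimization over pool sizes, and it yields the stronger bound $\Omega\big(\frac{(r+d)^2}{\log(r+d)}\log n\big)$ for all $r,d=o(n)$. We also treat the model with a known bound on the number of inhibitors per defective, and correct the range of validity of two further lower bounds.
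\end{abstract}

\section{Introduction}\label{sec1}
A screening library may hold both pathogenic proteins and compounds that suppress them, and a compound that suppresses one protein may leave another untouched. Ganesan, Jaggi, and Saligrama \cite{GJS} modeled this by the Immune-Defectives Graph (IDG). The proteins are \emph{defectives}, the compounds are \emph{inhibitors}, and an edge records that an inhibitor blocks a defective. A pool of items tests positive when it holds an unblocked defective. The task is to recover the graph from few tests.

If every inhibitor blocks every defective, we obtain the $1$-inhibitor model of Farach et al.\ \cite{FKKM}. The graph that matters in this paper is much sparser.

\begin{example}\label{eg-star}
Let all $r$ inhibitors block one defective $u$, and let the other $d-1$ defectives have no inhibitor. Fix an inhibitor $s$. Its presence in a pool matters only if $u$ is present and the other $r+d-2$ inhibitors and defectives are all absent. So the pool must pick out one particular pair from $r+d$ items.
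\end{example}

A pooling design is \emph{non-adaptive} if all pools are fixed before any outcome is seen, and \emph{two-stage} if a second batch of pools may depend on the outcomes of a first. When the items are labeled at random, a pool fixed in advance has no reason to favor one of the $\binom{r+d}{2}$ pairs in Example~\ref{eg-star}. It therefore rarely says anything about $s$. Together with Fano's inequality, this is our whole proof of the non-adaptive lower bound.

The next section states the model and the results.

{\it Notations:} We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $H$ for entropy in bits. A \emph{$p$-random} pool contains each item independently with probability $p$. In a bound that divides by $\log x$, it is assumed that $x\ge2$.

\section{The IDG Model}\label{sec2}
There are $n$ items. Among them are a set $\cD$ of $d\ge1$ defectives and a disjoint set $\cI$ of $r\ge1$ inhibitors, and the rest are \emph{normal}. As in \cite{GJS}, the numbers $r$ and $d$ are known, $r,d=o(n)$, and $n$ is large.

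\begin{definition}
An \emph{association graph} consists of $\cD$, $\cI$, and a set $\cI(u)\subseteq\cI$ for each $u\in\cD$, such that $\bigcup_u\cI(u)=\cI$. Its edges are the pairs $(s,u)$ with $s\in\cI(u)$. A defective $u$ is \emph{free} if $\cI(u)=\emptyset$.
\end{definition}

\begin{definition}
A defective $u$ is \emph{active} in a pool that contains $u$ and no member of $\cI(u)$. The outcome $\mathbf y(l)$ of the $l^{\text{th}}$ test is $1$ if its pool has an active defective, and $0$ otherwise.
\end{definition}

In the model with side information (IDG-WSI), a graph is \emph{admissible} if $|\cI(u)|\le\Imax$ for all $u$, where $\Imax$ is known and $\Imax\le r\le\Imax d$. The model with no side information (IDG-NSI) is the case $\Imax=r$. Designs may be randomized, and the error probability is
\begin{equation*}
P_e=\max_{\cB}\Pr\{\text{the declared graph is not }\cB\},
\end{equation*}
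where $\cB$ ranges over the admissible choices of the true graph. Our upper bounds achieve $P_e=O(n^{-\delta})$ for any fixed $\delta>0$. Our lower bounds assume only $P_e\le1/2$.

The main result of \cite{GJS} consists of its Theorems 1, 2, and 4, which bound the number of tests from both sides. We prove these three theorems in full.
\begin{itemize}
\item The designs and the decoder of \cite{GJS} succeed with $O((\Imax+d)^2\log n)$ non-adaptive tests, and with $O(\Imax d\log n)$ tests in two stages (Theorems \ref{thm-NA} and \ref{thm-A}, Section~\ref{sec3}).
\item A non-adaptive design for the IDG-NSI model needs
\begin{equation}\label{eqn-three}
\Omega\Big(\max\Big\{(r+d)\log n+rd,\ \frac{r^2\log n}{\log r},\ d^2\Big\}\Big)
\end{equation}
tests (Theorem~\ref{thm-NSI}, Section~\ref{sec4}). Our bound improves the last term to $d^2\log n/\log d$.
\end{itemize}
Section~\ref{sec4} also proves the counting bound for adaptive designs (Lemma~\ref{lem-count}) and the IDG-WSI lower bounds (Theorem~\ref{thm-WSI}). Here two claims of \cite{GJS} are false in part of their stated range. One is the term $(r+d)\log n$ for adaptive designs, and the other is the additional $\Omega(d^2)$ bound for the IDG-WSI model. We prove each under a restriction, and give counterexamples to the unrestricted claims (Remarks \ref{rem-adaptive} and \ref{rem-WSI}).

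\subsection{Prior Works}
The only earlier proof of (\ref{eqn-three}) known to us is that of \cite{GJS}, which treats the three terms separately. The first comes from counting graphs. The second is reduced, through the graph of Example~\ref{eg-star}, to a theorem on the $1$-inhibitor model \cite{GEJS}, whose proof locates the pool size of largest outcome entropy. The third uses another graph, a second optimization of the pool size, and asymptotic estimates of ratios of binomial coefficients. Our proof uses none of these calculations, and no result of \cite{GJS} or \cite{GEJS}.

We keep from \cite{GJS} the graph of Example~\ref{eg-star} and the idea of asking which pools are informative about a single inhibitor. We also keep the use of a genie with Fano's inequality, which appears earlier in \cite{AS}. The entropy estimate is the one Katona \cite{Kat} used for finding one item with small pools. Bounding a probability by exhibiting many disjoint, equally likely events is a classical device, as in Lubell's proof of Sperner's theorem \cite{Lub}. Its closest use that we know is by Abasi and Bshouty \cite{AB}, for learning a graph with edge-detecting queries. They average over the queries that meet a fixed set in one vertex, and then reduce to ordinary group testing. What is new here is to average over pairs in a set that holds the inhibitors and the defectives together, and to hide only the position of one inhibitor. This gives the dependence on $r$, $d$, and $n$ in one step.

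For the upper bounds we claim only a shorter analysis along the lines of \cite{GJS}. The designs and the decoder are theirs, and the decoding rules go back to \cite{CJSA,GEJS}.

\section{Pooling Designs and Decoding Algorithm}\label{sec3}
We work in the IDG-WSI model; setting $\Imax=r$ covers the IDG-NSI model. Put
\begin{gather*}
m=\Imax+d,\qquad p_1=\frac1{3m},\qquad p_2=\frac1{2\Imax},\\
a=(1-p_1)^{\Imax},\quad b=1-(1-p_1)^d,\quad\theta=\frac{a+b}2.
\end{gather*}

{\it Non-adaptive pooling design:} Test $T_{NA}$ independent $p_1$-random pools.

{\it Adaptive pooling design:} Test $T_1$ independent $p_1$-random pools and run Step 1 below. Then draw $T_2$ independent $p_2$-random pools from the items not declared defective. Test each of them together with each declared defective in turn.

The decoder has two steps, and takes time $O(nT)$ on $T$ tests.
\begin{enumerate}
\item {\em Step 1 (defectives).} Declare an item defective if more than a fraction $\theta$ of the pools containing it are positive. Give up unless exactly $d$ items are declared.
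\item {\em Step 2 (associations).} For each declared defective $u$, collect the positive pools in which $u$ is the only declared defective, using only the second stage in the adaptive design. Give up if there are none. Declare $\cI(u)$ to be the set of items, other than declared defectives, that lie in none of these pools.
\end{enumerate}

\begin{theorem}[Non-adaptive pooling design]\label{thm-NA}
With $T_{NA}=\lceil14(2+\delta)m^2\ln n\rceil$, we have $P_e\le2n^{-\delta}$. Thus $O((\Imax+d)^2\log n)$ tests suffice.
\end{theorem}

\begin{theorem}[Adaptive pooling design]\label{thm-A}
With $T_1=\lceil18(1+\delta)m\ln n\rceil$ and $T_2=\lceil4(2+\delta)\Imax\ln n\rceil$, we have $P_e\le2n^{-\delta}$. Thus $T_1+dT_2=O(\Imax d\log n)$ tests suffice.
\end{theorem}

\subsection{Error Analysis}
We prove both theorems together. We use Hoeffding's lemma \cite{Hoe}: if $Y\in[0,1]$ has mean $\mu$, then $\mathbb E\,e^{\lambda(Y-\mu)}\le e^{\lambda^2/8}$ for every real $\lambda$.

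\subsubsection{The First Step}
In both designs this step sees $T\ge T_1$ pools. Fix an item $w$, and let $x_l$ indicate that $w$ lies in pool $l$. The item is declared defective exactly when $Z=\sum_lx_l(\mathbf y(l)-\theta)$ is positive. Given $x_l=1$, the mean of $\mathbf y(l)$ is at least $a$ if $w$ is defective, and at most $b$ otherwise. Since $a-b\ge1-mp_1=2/3$, this mean is at least $1/3$ away from $\theta$, on the correct side.

Take $\lambda=-4/3$ if $w$ is defective, and $\lambda=4/3$ otherwise. Then
\begin{equation*}
\mathbb E\big[e^{\lambda(\mathbf y(l)-\theta)}\mid x_l=1\big]\le e^{2/9-4/9}<5/6.
\end{equation*}
An error on $w$ forces $\lambda Z\ge0$, which has probability at most
\begin{equation*}
\mathbb E\,e^{\lambda Z}\le(1-p_1/6)^{T}\le n^{-1-\delta}.
\end{equation*}

\subsubsection{The Second Step}
Consider this step run with the true set $\cD$, and fix $u\in\cD$. No member of $\cI(u)$ lies in a pool collected for $u$. An item $w\notin\cD\cup\cI(u)$ does lie in one as soon as some pool meets $\cD\cup\cI(u)\cup\{w\}$ in exactly $\{u,w\}$. Each non-adaptive pool does this with probability at least
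\begin{equation*}
p_1^2(1-mp_1)\ge\frac1{14m^2},
\end{equation*}
and each second-stage pool for $u$ with probability at least
\begin{equation*}
p_2(1-\Imax p_2)=\frac1{4\Imax}.
\end{equation*}
In either design, the probability that no pool does so is at most $n^{-2-\delta}$.

A union bound over $n$ items and at most $n^2$ pairs now gives $P_e\le2n^{-\delta}$. Outside these events the decoder does not give up, since there is a normal item $w$. This proves Theorems \ref{thm-NA} and~\ref{thm-A}.

\section{Lower Bounds for Non-Adaptive and Adaptive Pooling Designs}\label{sec4}
Throughout this section, $T$ is the number of tests of a design with $P_e\le1/2$. The following lemma makes the reasoning of Example~\ref{eg-star} precise.

\begin{lemma}\label{lem-pair}
Take an admissible graph in which some inhibitor $s$ blocks only one defective $u$. Let $\cK$ consist of $u$, the members of $\cI(u)$, and the free defectives, and put $k=|\cK|$. Every non-adaptive design has
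\begin{equation*}
T=\Omega\Big(\frac{k^2}{\log k}\log n\Big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Place the $r+d$ vertices of the graph on distinct items uniformly at random, independently of the design. Call a pool \emph{pivotal} if deleting $s$ from it changes its outcome. A pivotal pool contains $s$ and $u$, no other inhibitor of $u$, and no other active defective. So it meets $\cK$ in exactly $\{s,u\}$. By symmetry, a fixed pool is equally likely to meet $\cK$ in exactly any other pair, and these events are disjoint. Hence each pool is pivotal with probability at most
\begin{equation*}
q=1\Big/\binom k2.
\end{equation*}

Let a genie reveal $G$, consisting of all random choices of the design and decoder and the position of every vertex except $s$. Given $G$, the position of $s$ is uniform over $N=n-r-d+1$ items, and a correct decoder finds it. Also, $G$ determines the outcomes that the pools would have without $s$. So $\mathbf y$ is determined by $G$ and the bits $z_l$ that indicate whether pool $l$ is pivotal. Fano's inequality gives $H(s\mid G,\mathbf y)\le1+\frac12\log N$, and therefore
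\begin{equation*}
\tfrac12\log N-1\le H(\mathbf y\mid G)\le\sum_{l=1}^TH(z_l)\le Tq\log\frac eq.
\end{equation*}
The last step holds because a bit of mean $x$ has entropy at most $x\log(e/x)$, which increases on $(0,1]$. Since $N\ge n/2$, the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{thm-NSI}
For $r,d=o(n)$, every non-adaptive design for the IDG-NSI model has
\begin{equation*}
T=\Omega\Big(\frac{(r+d)^2}{\log(r+d)}\log n\Big).
\end{equation*}
In particular, the lower bound (\ref{eqn-three}) holds.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem-pair} to the graph of Example~\ref{eg-star}, where $k=r+d$. Since $\log k\le k$, we get $T=\Omega((r+d)\log n)$. Since $\log k\le\log n$, we get $T=\Omega(k^2)$, which covers $rd$ and $d^2$. Since $x^2/\log x$ increases for $x\ge2$, we get $T=\Omega(r^2\log n/\log r)$.
\end{IEEEproof}

This completes the proof of Theorems 1, 2, and 4 of \cite{GJS}. For adaptive designs we count graphs, as \cite{GJS} does, but one construction serves both models.

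Given $\cD$ and an ordered list of the inhibitors, cut the list into consecutive groups of size $\Imax$, the last possibly smaller. Give the $i^{\text{th}}$ group to the $i^{\text{th}}$ defective in index order, and call the result a \emph{packed graph}. It is admissible, and its number of free defectives is
\begin{equation*}
f=d-\lceil r/\Imax\rceil.
\end{equation*}
For $\Imax=r$, it is the graph of Example~\ref{eg-star}.

\begin{lemma}\label{lem-count}
Every design, adaptive or not, has
\begin{equation*}
T\ge d\log\frac nd+r\log\frac{n-r-d}{4\Imax}+\Imax d-1.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
There are at least $(n/d)^d$ choices of $\cD$ and then at least $(n-r-d)^r$ lists. At most $\Imax^{\,r}$ lists give the same packed graph. Next, give each free defective an arbitrary subset of the first group. This can be done in $2^{\Imax f}$ ways, and $\Imax f\ge\Imax d-2r$. The resulting graphs are admissible and distinct. Once its random choices are fixed, a design can output at most $2^T$ graphs. So $P_e\le1/2$ forces $2^T$ to be at least half their number.
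\end{IEEEproof}

\begin{remark}\label{rem-adaptive}
By Lemma~\ref{lem-count}, the two-stage design is within a factor $O(\log n)$ of optimal for all $r,d=o(n)$. The lemma also gives the adaptive bound $\Omega((r+d)\log n+\Imax d)$ of \cite{GJS} whenever $d,\Imax\le n^{1-\gamma}$ for a fixed $\gamma>0$. A restriction of this kind is implicit in \cite{GJS}, where $\log\binom{n-d}{r}$ is taken to have order $r\log n$, and it cannot simply be dropped. For $d=1$, test every item alone, and then test every other item with the defective. These $2n-1$ tests find the graph, and $2n-1=o(r\log n)$ for $r=\lfloor n/\sqrt{\log n}\rfloor$.
\end{remark}

The same two lemmas handle side information.

\begin{theorem}\label{thm-WSI}
For $r,d=o(n)$, every non-adaptive design for the IDG-WSI model has
\begin{equation*}
T=\Omega\Big(\max\Big\{(r+d)\log n+\Imax d,\ \frac{\Imax^2\log n}{\log\Imax}\Big\}\Big).
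\end{equation*}
If $f>\Imax$, then also $T=\Omega(d^2\log n/\log d)$, and hence $T=\Omega(d^2)$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem-pair} to a packed graph with $u$ its first defective, so that $k=\Imax+1+f$. This gives the second term of the maximum, and Lemma~\ref{lem-count} gives $\Imax d$. If $\Imax\le n^{2/3}$, Lemma~\ref{lem-count} also gives $r\log n$. Otherwise $r\log n\le n^{4/3}\le k^2=O(T)$. Finally, $d\le k+r$ and $k\log n=O(T)$ give $d\log n$.

Now let $f>\Imax$. A \emph{star} is a center together with $\Imax$ leaves. A pool \emph{activates} it if the pool contains the center and no leaf. With $g=\lfloor r/\Imax\rfloor$, the packed graph has $g-1$ stars centered at defectives other than $u$. Since $k-2\ge2\Imax$, we can form two more disjoint stars, centered at $s$ and $u$, with leaves in $\cK\setminus\{s,u\}$. Of these $g+1$ disjoint stars, a pivotal pool activates exactly the last two. Permuting the stars preserves the distribution of the placement, so this has probability at most $1/\binom{g+1}2$. Thus the proof of Lemma~\ref{lem-pair} also works with $g+1$ in place of $k$. One of these two numbers is at least $d/2$.
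\end{IEEEproof}

\begin{remark}\label{rem-WSI}
Theorem 5 of \cite{GJS} consists of the displayed bound above and an additional bound $\Omega(d^2)$, claimed under any of three conditions. Each condition implies $\Imax d-r=\Omega(d)$, so Theorem~\ref{thm-WSI} confirms that claim when $\Imax=o(\sqrt d)$. In general it is false. Its third condition allows $r=(\Imax-1)d$. With this $r$, $d=\lfloor\sqrt n\rfloor$, and $\Imax=\lceil d^{3/4}\rceil$, the Appendix gives a non-adaptive design with $O(d^{7/4}\log d)$ tests. The proof in \cite{GJS} splits the inhibitors into two classes and writes an outcome as the AND of the outcomes under each class alone. This fails for a pool with two defectives, one blocked only by the first class and one only by the second.
\end{remark}

\section{Conclusion}
The non-adaptive lower bounds for the IDG-NSI model have a single cause: to locate one inhibitor, a pool may have to isolate one pair among $r+d$ items. Symmetry bounds the chance of this for all pool sizes at once, and shows that the design of \cite{GJS} is within a factor $O(\log(r+d))$ of optimal. We leave open whether this factor can be removed, and what the non-adaptive complexity of the IDG-WSI model is in general when $f\le\Imax$.

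\appendix[A Counterexample for the IDG-WSI Model]
The following result is used only in Remark~\ref{rem-WSI}.

\begin{proposition}
Let $d\ge3$, $4\sqrt{d\ln d}\le\Imax\le d$, and $r\ge(\Imax-1)d$. Then $O(\Imax d\log n)$ non-adaptive tests suffice for $P_e=O(n^{-\delta})$.
\end{proposition}

\begin{IEEEproof}
Write $I=\Imax$. The function $p(1-p)^I$ is at least $1/(4d)$ at $p=1/I$. It is at most $1/(16d)$ at $p=(\ln d)/I\le1/16$. Choose $p$ between these points with $p(1-p)^I=1/(8d)$.

Use $T_1$ pools to find $\cD$ by Step 1 of Section~\ref{sec3}. Also test $\lceil64(2+\delta)Id\ln n\rceil$ independent $p$-random pools, and output an admissible graph with defective set $\cD$ that fits their outcomes.

Let $\cB$ and $\cB'$ be admissible graphs with defective set $\cD$ that differ in $j$ edges. We claim that a $p$-random pool distinguishes them with probability at least $j/(64Id)$. At most $n^{2j}$ graphs differ from the true one in $j$ edges, so the claim gives $P_e\le n^{-\delta}+\sum_{j\ge1}n^{-\delta j}$, as required.

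Put $j_u=|\cI'(u)\setminus\cI(u)|\le I$. Exchanging the graphs if necessary, assume $\sum_uj_u\ge j/2$. The event $E_u$ that $u$ is active under $\cB$ but not under $\cB'$ has probability
\begin{equation*}
p(1-p)^{|\cI(u)|}\big(1-(1-p)^{j_u}\big)\ge\frac{1-e^{-j_u/I}}{8d}\ge\frac{j_u}{16Id}.
\end{equation*}
It depends only on $u$ and the items of $\cJ=\cI(u)\cup\cI'(u)$. For a defective $v\ne u$, put $a_v=|\cI(v)\setminus\cJ|\le I$. Given $E_u$, the probability that $v$ is active under $\cB$ is at most
\begin{equation*}
p(1-p)^{a_v}\le\frac1{8d}+p\,\frac{I-a_v}I,
\end{equation*}
by convexity in $a_v$. Every inhibitor outside $\cJ$ blocks some $v\ne u$, so $\sum_{v\ne u}a_v\ge r-2I$ and $\sum_{v\ne u}(I-a_v)\le d+I\le2d$. Hence, given $E_u$, some $v\ne u$ is active under $\cB$ with probability at most $\frac18+2d(\ln d)/I^2\le\frac14$. The same holds under $\cB'$.

So, with probability at least $j_u/(32Id)$, the defective $u$ is the only active one under $\cB$ and none is active under $\cB'$. These events are disjoint for different $u$, and each distinguishes the graphs. Summing over $u$ proves the claim.
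\end{IEEEproof}

\end{document}
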